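# THE SIZE OF NETWORK-INDEPENDENT WEIGHT SETS FOR THE MINIMUM MAXIMAL FLOW PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A flow is maximal exactly when it maximizes a positively weighted sum of the arc flows. Gotoh, Thoai and Yamamoto proved that the $n^n$ weight vectors in $\{1,\dots,n\}^n$ are enough for all networks with $n$ arcs at once. We determine, up to a factor $\mathrm e^{o(n)}$, how small a set of positive real weight vectors depending on $n$ alone can be. To reach every maximal flow, $((1+o(1))n/(\mathrm e\ln n))^n$ vectors are necessary and sufficient, and an explicit set is optimal within a quasi-polynomial factor. To reach every extreme maximal flow, the number is $((8+o(1))n/(\mathrm e\ln n))^{n/2}$. To reach one maximal flow of minimum value, the $2^n$ vectors in $\{1,n\}^n$ are enough and $\Omega(2^n/\sqrt n)$ vectors are necessary.

*Key words and phrases.* minimum maximal flow, efficient set, weighted sum scalarization, node potential, lower bound.

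## 1. Introduction

Let $N$ be a directed network with source $s$, sink $t$, arc set $E=\{1,\dots,n\}$ and positive capacity vector $c$. Parallel arcs are allowed and loops are not. With $A$ the incidence matrix of the nodes other than $s$ and $t$, the flows of $N$ form the polytope

$$X=\{\,x\in\mathbb R^n \mid Ax=0;\ 0\le x\le c\,\}. \tag{1.1}$$

A flow $x$ is *maximal* when no other flow is componentwise at least $x$. A maximal flow is *extreme* when it is a vertex of $X$. Writing $X_M$ for the set of maximal flows and $dx$ for the net flow out of $s$, the minimum maximal flow problem is

$$P\qquad\left|\begin{array}{ll}\min & dx\\ \text{s.t.} & x\in X_M.\end{array}\right.$$

By a *weight* we mean a row vector $\lambda$ of $n$ positive real numbers. It *supports* a flow $x$ if $\lambda x\ge\lambda y$ for all $y\in X$. The supported flows are precisely the maximal ones.

Problem $P$ was studied by Shi and Yamamoto [10] and, as optimization over an efficient set, by Shigeno, Takahashi and Yamamoto [11]. Gotoh, Thoai and Yamamoto [7, Theorem 2.1] proved that every maximal flow of every network is supported by a member of

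$$\Lambda_1=\{1,\dots,n\}^n. \tag{1.2}$$

They observed that $P$ can therefore be solved by going through $\Lambda_1$. Since $n^n$ weights are too many, they developed branch and bound procedures in the space of weights. Later approaches include outer approximation [12], d.c. algorithms [9] and mixed integer programming [8]. Bazgan, Ruzika, Thielen and Vanderpooten [3] bound the number of weights used to approximate an efficient set when the number of objectives is fixed, whereas here there are $n$ objectives and exact support is required. We know of no earlier network-independent set smaller than $\Lambda_1$ by an exponential factor, and of no lower bound on the size of such a set.

This article determines how far $\Lambda_1$ can be reduced. Let $W_{\rm all}(n)$ be the least size of a set of weights whose members support every maximal flow of every network with arc set $\{1,\dots,n\}$. Define $W_{\rm ext}(n)$ in the same way for the extreme maximal flows. For $W_{\rm opt}(n)$, require only that at least one optimal solution of $P$ be supported in every such network. By [7], all three numbers are at most $n^n$. We prove that

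$$W_{\rm all}(n)=\Bigl((1+o(1))\frac{n}{\mathrm e\ln n}\Bigr)^{n}, \tag{1.3}$$

$$W_{\rm ext}(n)=\Bigl((8+o(1))\frac{n}{\mathrm e\ln n}\Bigr)^{n/2}, \tag{1.4}$$

$$\Omega(2^n/\sqrt n)\le W_{\rm opt}(n)\le 2^n, \tag{1.5}$$

where $\mathrm e$ is the base of the natural logarithm. The rate (1.4) also governs the problem obtained from $P$ by replacing the flow value with an arbitrary 0–1 arc cost.

The lower bounds need no complexity assumption and allow real weights of any magnitude. They concern sets which, like $\Lambda_1$, are fixed before the network is known. They are not bounds on the running time of general algorithms.

Several tools are borrowed. The tightening of potentials in Lemma 3.2 is the tight tree construction used in graph layering by Gansner, Koutsofios, North and Vo [6]. Lemma 4.4 uses the classical exponential integral over a simplicial cone; see [4] for its use on cones defined by orders. Random weights are turned into a fixed set by the usual union bound [2], and the reconstruction in Lemma 4.5 imitates Dijkstra's algorithm [5].

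Section 2 collects the facts on potentials that we use. Sections 3, 4 and 5 prove (1.3), (1.4) and (1.5), respectively. Section 3 also finds the best possible values of the constants $n$ and $n^2$ in Theorem 2.1 and Corollary 2.4 of [7]. Section 6 concludes.

## 2. Supporting Weights and Node Potentials

Let $D$ be the digraph obtained from $N$ by merging $s$ and $t$ into one node, the *root*. The flows of $N$ are the circulations of $D$ that respect the capacities. An arc between $s$ and $t$ becomes a loop, and a loop counts as a directed cycle. A flow $x$ divides the arcs into

$$Z=\{h\mid x_h=0\},\qquad T=\{h\mid 0<x_h<c_h\},\qquad U=\{h\mid x_h=c_h\}.$$

A *potential* is a real function $\pi$ on the nodes of $D$. For an arc $h=(i,j)$ put $\partial\pi_h=\pi(j)-\pi(i)$. Traversing a simple cycle of $D$, directed or not, gives a *cycle vector*, which is $1$ on forward arcs, $-1$ on backward arcs and $0$ elsewhere. We write $x(H)=\sum_{h\in H}x_h$.

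The next lemma consists of standard facts on flow decomposition, basic solutions and complementary slackness for circulations; see [1].

**Lemma 2.1.** *Let $x\in X$.*

*(i) $x$ is maximal if and only if $T\cup Z$ contains no directed cycle of $D$.*

*(ii) $x$ is a vertex of $X$ if and only if $T$ is a forest in $D$.*

*(iii) A weight $\lambda$ supports $x$ if and only if some potential satisfies*

$$\lambda_h\le\partial\pi_h\ \ (h\in Z),\qquad \lambda_h=\partial\pi_h\ \ (h\in T),\qquad \lambda_h\ge\partial\pi_h\ \ (h\in U). \tag{2.1}$$

*(iv) For every $y\in X$, the vector $y-x$ is a nonnegative combination of cycle vectors, each of which is a feasible direction at $x$.*

The following estimate is the source of the term $n/(\mathrm e\ln n)$.

**Lemma 2.2.** *If $u=(1+o(1))n/\ln n$, then $u^{n-u}=((1+o(1))n/(\mathrm e\ln n))^n$. Moreover, for fixed $\theta>0$,*

$$\max_{1\le u\le n}\binom nu u^{\theta(n-u)}=\Bigl((1+o(1))\frac n{\mathrm e\ln n}\Bigr)^{\theta n}.$$

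*Proof.* For $u>n/\sqrt{\ln n}$, the logarithm of the maximand is at most $n\ln2+\theta n(\ln n-\sqrt{\ln n})$, which is eventually below the asserted value. For $u\le n/\sqrt{\ln n}$ we have $\ln\binom nu\le u\ln(\mathrm en/u)=o(n)$ uniformly. Writing $u=yn/\ln n$, we also have in this range

$$(n-u)\ln u=n\Bigl(\ln\frac n{\ln n}+\ln y-y\Bigr)+o(n).$$

The function $\ln y-y$ attains its maximum $-1$ at $y=1$. □

## 3. Weights for All Maximal Flows

Let $\Lambda^\circ$ be the set of integral weights in which the number of entries equal to $1$ is at least the largest entry. Counting its members by the number $j$ of ones gives, with $0^0=1$,

$$|\Lambda^\circ|=I_n:=\sum_{j=1}^n\binom nj(j-1)^{n-j}. \tag{3.1}$$

**Theorem 3.1.** *Every maximal flow is supported by a member of $\Lambda^\circ$, and*

$$I_n\exp(-O(\ln^2n))\le W_{\rm all}(n)\le I_n.$$

*The lower bound already holds for acyclic networks with integral capacities at most $n$. In particular, (1.3) holds.*

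The proof rests on two lemmas, one for each bound.

**Lemma 3.2.** *Every maximal flow is supported by a member of $\Lambda^\circ$.*

*Proof.* Since $T\cup Z$ is acyclic, there are potentials with $\partial\pi_h\ge1$ on $T\cup Z$. Choose one for which the set $J=\{h\in E\mid\partial\pi_h=1\}$ is largest.

We claim that the two ends of every arc are connected by an undirected path in $J$. Otherwise some component $S$ of the spanning subgraph with arc set $J$ contains exactly one end of some arc. Adding $\tau$ to $\pi$ on $S$ changes $\partial\pi_h$ by $\pm\tau$ on the arcs with exactly one end in $S$, and changes nothing else. Take $\tau$ of least absolute value such that one of these arcs attains $\partial\pi_h=1$. No arc of $T\cup Z$ has then fallen below $1$, and $J$ has grown. This contradiction proves the claim.

Thus every $\partial\pi_h$ is an integer not exceeding $|J|$. The weight $\lambda_h=\max\{1,\partial\pi_h\}$ satisfies (2.1). It equals $1$ on $J$, and each entry greater than $1$ is at most $|J|$. Hence $\lambda\in\Lambda^\circ$. □

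For $2\le m\le n-2$, a *fan* is a network on the nodes $s=v_0,v_1,\dots,v_m,t$ with the following arcs:

- path arcs $p_j=(v_{j-1},v_j)$ for $1\le j\le m$;
- a possibly empty class $C_j$ of *chords* $(s,v_j)$ for each $2\le j\le m$, with $n-m-1$ chords in total;
- the arc $(v_m,t)$, which is arc number $n$.

Fans are distinguished by the arc numbers $p_j$ and the sets $C_j$, so there are

$$m!\binom{n-1}m(m-1)^{n-m-1} \tag{3.2}$$

of them. Arc $n$ has capacity $n-m$ and all other arcs have capacity $n$.

The *standard flow* of a fan sends one unit along the whole path, and one unit through each chord and on along the path to $t$. It is maximal, with $U=\{n\}$ and $Z=\emptyset$. If $\lambda$ supports it, Lemma 2.1(iii) gives numbers $0=\pi_0<\pi_1<\dots<\pi_m$ with

$$\lambda_{p_j}=\pi_j-\pi_{j-1},\qquad \lambda_h=\pi_j\quad(h\in C_j). \tag{3.3}$$

For a positive integer $K$, call a fan *$K$-regular* if at most $K$ classes are empty and no class has more than $K$ arcs.

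**Lemma 3.3.** *For given $m$ and $K$, one weight supports the standard flows of at most $m!\,n^{4K+3}$ $K$-regular fans.*

*Proof.* Fix the weight $\lambda$. First specify the empty classes, in at most $n^K$ ways. We then reconstruct the fan in stages $j=m,m-1,\dots,1$. At stage $j$ we know the set

$$R_j=\{p_1,\dots,p_j\}\cup C_2\cup\dots\cup C_j,$$

beginning with $R_m=\{1,\dots,n-1\}$. For $j\ge2$, (3.3) shows that every arc of $R_j\setminus C_j$ has weight less than $\pi_j$. So if $C_j$ is nonempty, it is the set of heaviest arcs in $R_j$, and it reveals $\pi_j$. Only $p_j$ remains to be chosen at this stage, and there are at most $n$ possibilities.

There are fewer when $j\ge3$ and both $C_j$ and $C_{j-1}$ are nonempty. Fix a heaviest arc $h^*$ of $R_j\setminus C_j$. Either $p_j=h^*$ or $h^*\in R_{j-1}$. In the second case $\lambda_{h^*}=\pi_{j-1}$, so $p_j$ has the known weight $\pi_j-\lambda_{h^*}$. Different classes have different weights, so at most $j+K$ arcs of $R_j$ share any one weight. This leaves at most $j+K+1$ possibilities for $p_j$.

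This better bound applies at all but at most $2K+2$ stages. The number of fans is therefore at most

$$n^{3K+2}\prod_{j=1}^m(j+K+1)=n^{3K+2}\,m!\binom{m+K+1}{K+1}\le m!\,n^{4K+3}. \qquad\square$$

*Proof of Theorem 3.1.* The upper bound is Lemma 3.2. For the lower bound, let $a_j$ be the $j$th term of (3.1), and let $a_m$ be the largest term. For large $n$ we have $3\le m\le n-2$, because $a_3\ge2^{n-3}$ while $a_1,a_2,a_{n-1},a_n\le n^2$.

The inequality $a_{m+1}\le a_m$ gives $(m/(m-1))^{n-m}\le n^2$, whence

$$\frac{n-m}m\le2\ln n. \tag{3.4}$$

The inequality $a_{m-1}\le a_m$ then gives

$$(m-2)\Bigl(\frac{m-2}{m-1}\Bigr)^{n-m}\le\frac{n-m+1}m\le2\ln n+1. \tag{3.5}$$

Take a uniformly random fan with this $m$, and put $K=\lceil25\ln n\rceil$. By (3.5), the expected number of empty classes is

$$(m-1)\Bigl(\frac{m-2}{m-1}\Bigr)^{n-m-1}\le4(2\ln n+1).$$

By Markov's inequality, more than $K$ classes are empty with probability less than $1/3$ for large $n$. The size of each class is binomial, with mean at most $3\ln n$ by (3.4). It exceeds $K$ with probability at most $(3\mathrm e\ln n/K)^K\le n^{-25}$. Hence at least half of the fans are $K$-regular.

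The number (3.2) is at least $m!\,a_m/n^2\ge m!\,I_n/n^3$. Lemma 3.3 now yields

$$W_{\rm all}(n)\ge\frac{I_n}{2n^{4K+6}}.$$

Finally, Lemma 2.2 bounds all terms of (3.1) from above and the term with $j=\lceil n/\ln n\rceil$ from below. This gives (1.3). □

Theorem 2.1 and Corollary 2.4 of [7] bound the largest entry of a supporting weight by $n$ and the sum of its entries by $n^2$. We can now give the exact values.

**Corollary 3.4.** *Let $n\ge4$. Every maximal flow is supported by an integral weight with*

$$\max_h\lambda_h\le n-2,\qquad \sum_h\lambda_h\le\lfloor n^2/4\rfloor+1.$$

*Neither bound can be lowered, even if real entries $\lambda_h\ge1$ are allowed.*

*Proof.* The weight with all entries $1$ obeys both bounds, so suppose that it does not support the flow. Then $X\ne\{0\}$, and $D$ has a directed cycle. Take $\pi$, $J$ and $\lambda$ from the proof of Lemma 3.2, and let $r=|J|$. Some arc of the cycle has $\partial\pi_h\le0$, so it lies outside $J$ and has weight $1$. Another arc has weight greater than $1$. Therefore $\max_h\lambda_h\le r\le n-2$ and

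$$\sum_h\lambda_h\le r+1+(n-r-1)r=1+r(n-r).$$

Conversely, consider a fan all of whose chords lie in $C_m$. If all entries of a weight supporting its standard flow are at least $1$, then by (3.3) each chord has weight at least $m$. The total is then at least $1+m(n-m)$. Take $m=n-2$ for the first bound and $m=\lfloor n/2\rfloor$ for the second. □

*Remark* 3.5. Parallel arcs are not needed for (1.3). Let $m=\lfloor n/\ln n\rfloor$ and $q=\lceil\sqrt n\rceil$, and fix the numbers of the path arcs. Place the chords in distinct positions $(v_i,v_j)$ with $0\le i<q<j\le m$. As before, send one unit along the path and one unit through each chord. There are at least $(q(m-q)-n)^{n-m-1}$ such networks. A supporting weight determines the potential through the path arcs, so the tail of each chord determines its head. One weight thus serves at most $q^{n-m-1}$ networks. At least $(m-2q)^{n-m-1}$ weights are needed, and Lemma 2.2 applies.

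## 4. Weights for Extreme Maximal Flows

The set $X_M$ is a union of faces of $X$, so a linear function attains its minimum over $X_M$ at an extreme maximal flow. The standard flow of a fan is not extreme, and restricting attention to vertices halves the exponent.

**Theorem 4.1.** *We have*

$$W_{\rm ext}(n)=\Bigl((8+o(1))\frac n{\mathrm e\ln n}\Bigr)^{n/2}.$$

*The lower bound already holds for networks without parallel arcs and with integral capacities at most $n$.*

### 4.1. The upper bound

Fix an extreme maximal flow and put $u=|U|$. If $u=0$, then $X=\{0\}$ and every weight supports the flow, so assume $u\ge1$. Let $G$ be the acyclic digraph on the nodes of $D$ with arc set $T\cup Z$.

**Lemma 4.2.** *If no arc of $T$ enters a set $S$ of nodes of $D$, then at most $2u$ arcs of $T$ leave $S$.*

*Proof.* Suppose that $k\ge1$ arcs of $T$ leave $S$, and delete them from the forest $T$. At least $k+1$ of the resulting components are incident with a deleted arc. Each of them lies wholly inside or wholly outside $S$.

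Such a component inside $S$ sends out positive flow, and no arc of $T$ enters it. By conservation, it contains the head of an arc of $U$. Likewise, such a component outside $S$ contains the tail of an arc of $U$. Hence $k+1\le2u$. □

**Lemma 4.3.** *There is a set $C\subseteq T$ such that the contracted digraph $G/C$ is acyclic and $B=T\setminus C$ satisfies $|B|\le(n-u)/2$.*

*Proof.* Choose $C\subseteq T$ maximal subject to $G/C$ being acyclic, and work in $G/C$. There $B$ is a forest. Contracting any $h\in B$ would create a directed cycle. Hence there is a directed path from the tail of $h$ to its head that avoids $h$; call it a detour for $h$.

Fix $h\in B$. Among the directed paths from its tail to its head, choose one with the most arcs and, subject to this, the fewest arcs of $B$. Suppose that this path contains some $h'\in B$. Replacing $h'$ by a detour gives another path, since the digraph is acyclic. By maximality of the length, the detour is a single arc parallel to $h'$. This arc lies in $Z$, because $B$ is a forest. The replacement thus lowers the number of arcs of $B$, a contradiction.

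So the ends of each arc of the forest $B$ are connected in $Z$, which implies $|B|\le|Z|$. Since $|B|+|Z|\le n-u$, the bound follows. □

For disjoint $U,B\subseteq E$, a positive vector $\xi\in\mathbb R^B$ and $\varepsilon>0$, define the weight

$$\lambda(U,B,\xi,\varepsilon)_h=\begin{cases}1/\varepsilon&\text{if }h\in U\\ \xi_h&\text{if }h\in B\\ \varepsilon&\text{otherwise.}\end{cases}$$

**Lemma 4.4.** *Let $B$ be as in Lemma 4.3, and let the entries of $\xi$ be independent exponential random variables of mean $1$. With probability at least $(2u)^{-|B|}$, the weight $\lambda(U,B,\xi,\varepsilon)$ supports the flow for all sufficiently small $\varepsilon>0$.*

*Proof.* List the nodes of $G/C$ in a topological order, and call each pair of consecutive nodes a *gap*. Regarded as edges, the gaps form a spanning tree. We may therefore extend the forest $B$ to a spanning tree by adding gaps. Call the added gaps *closed* and the remaining $|B|$ gaps *open*.

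Consider a potential on $G/C$ that rises by $y_g$ across each open gap $g$ and by $\eta$ across each closed gap. Its differences on $B$ form the vector $My+\eta a$, where $a$ is a fixed vector and $M$ is the square 0–1 matrix with $M_{hg}=1$ when $h$ passes over $g$. Differences can be prescribed freely on a spanning tree, so $M$ is nonsingular. In particular, $|\det M|\ge1$ and $M$ has no zero row or column. Lemma 4.2, applied to the nodes before $g$, shows that the sum $\nu_g$ of column $g$ is at most $2u$.

Let $\mathcal K=\{My\mid y>0\}$. Then

$$\Pr(\xi\in\mathcal K)=|\det M|\int_{y>0}\exp\Bigl(-\sum_g\nu_gy_g\Bigr)\,dy\ \ge\ \prod_g\frac1{\nu_g}\ \ge\ (2u)^{-|B|}.$$

When $B=\emptyset$, the event is certain.

Suppose that $\xi\in\mathcal K$. For small $\eta>0$ the vector $y=M^{-1}(\xi-\eta a)$ is positive, and the corresponding potential increases strictly along the order. Viewed as a potential $\pi$ on $D$, it satisfies $\partial\pi=\xi$ on $B$, $\partial\pi=0$ on $C$ and $\partial\pi>0$ on $Z$. As $T$ is a forest, there is a potential $\rho$ with $\partial\rho=0$ on $B$ and $\partial\rho=1$ on $C$. For all small $\varepsilon$, the potential $\pi+\varepsilon\rho$ satisfies (2.1). □

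*Proof of the upper bound in Theorem 4.1.* For each pair of disjoint sets $U,B\subseteq E$ with $u=|U|\ge1$ and $|B|\le(n-u)/2$, draw $n^2(2u)^{|B|}$ independent copies of $\xi$.

Whether a weight supports a flow depends only on the pattern $(D,Z,T,U)$. Apart from isolated nodes, there are at most $(2n)^{2n}3^n$ patterns. For the pattern of a given extreme maximal flow, Lemma 4.4 shows that all draws fail with probability at most $\mathrm e^{-n^2}$. So for large $n$, some outcome succeeds for all these patterns. Since they are finite in number, one value of $\varepsilon$ serves for all of them. Consequently

$$W_{\rm ext}(n)\le\sum_{u=1}^n\binom nu2^n\,n^2(2u)^{(n-u)/2}\le n^3\,8^{n/2}\max_u\binom nu u^{(n-u)/2}.$$

Apply Lemma 2.2 with $\theta=1/2$. □

### 4.2. The lower bound

The preceding proof indicates what a hard network must look like. It should have about $n/\ln n$ saturated arcs, about twice as many arcs of $T$ over a typical gap, and about equally many arcs in $T$ and $Z$.

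Put $b=\lfloor\sqrt n\rfloor$. Let $p$ be the largest multiple of $b$ not exceeding $(n-n/\ln n)/4$, and let $u=n-1-4p$. Then $u=n/\ln n+O(\sqrt n)$. We take $n$ so large that $2b\le u$ and $2u+2b\le p$.

The nodes are $s,t,t'$ and $v_1,\dots,v_p,w_1,\dots,w_p$. For $1\le q\le p/b$, *block* $q$ consists of the $2b$ nodes $v_i,w_i$ with $(q-1)b<i\le qb$. A *shuffle* is a linear order of all the $v_i$ and $w_i$ that lists the blocks one after another and keeps each of the two sequences in index order. There are $\binom{2b}b^{p/b}$ shuffles.

A *jump map* is a bijection $f:\{1,\dots,p-u\}\to\{u+1,\dots,p\}$ with $f(i)\ge i+2b$ for all $i$. Let $k=u-2b+1$. If the values $f^{-1}(j)$ are chosen in increasing order of $j$, there are $\min\{k,p-j+1\}$ choices at step $j$. The number of jump maps is therefore

$$k!\,k^{p-u-k}\ge k^{p-u}\mathrm e^{-k}. \tag{4.1}$$

A *configuration* consists of a shuffle and two jump maps $f$ and $g$. It defines the following network and flow $\bar x$.

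| Name | Arc | Range | Capacity | $\bar x$ |
|---|---|---|---|---|
| $\sigma_i$ | $(s,v_i)$ | $1\le i\le u$ | $n$ | $1$ |
| $\alpha_i$ | $(v_i,v_{f(i)})$ | $1\le i\le p-u$ | $n$ | $1$ |
| $\beta_j$ | $(w_{g^{-1}(j)},w_j)$ | $u<j\le p$ | $n$ | $1$ |
| $\omega_j$ | $(w_j,t')$ | $p-u<j\le p$ | $n$ | $1$ |
| $\gamma$ | $(s,t')$ | | $n$ | $1$ |
| $\zeta_i$ | from the $i$th to the $(i+1)$st node of the shuffle | $1\le i<2p$ | $n$ | $0$ |
| $\kappa_i$ | $(v_{p-u+i},w_i)$ | $1\le i\le u$ | $1$ | $1$ |
| $\kappa_0$ | $(t',t)$ | | $u+1$ | $u+1$ |

There are $4p+u+1=n$ arcs. No two are parallel, since each $\alpha$ or $\beta$ arc passes over a whole block and each $\kappa_i$ with $i\ge1$ runs backward in the shuffle. Every $v_i$ and $w_i$ receives and sends one unit, and $t'$ receives and sends $u+1$ units, so $\bar x$ is a flow.

The unsaturated arcs run forward in the order consisting of $s$, the shuffle and $t'$. The set $T$ consists of an out-tree from $s$ spanning the $v_i$, an in-tree to $t'$ spanning the $w_i$, and the arc $\gamma$ joining them. By Lemma 2.1, $\bar x$ is an extreme maximal flow.

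All configurations use the same $n$ arc names. The $\alpha$ arcs are named by their tails and the $\beta$ arcs by their heads, which makes the following reconstruction possible.

**Lemma 4.5.** *An assignment $\mu$ of positive numbers to the arc names supports $\bar x$ in at most one configuration.*

*Proof.* Suppose that $\mu$ supports $\bar x$, and let $\pi$ satisfy (2.1) with $\pi(s)=0$. The $\zeta$ arcs force $\pi$ to increase strictly along the shuffle. We recover the configuration from $\mu$.

For $i\le u$ we have $\pi(v_i)=\mu(\sigma_i)$. Let $j>u$, and suppose that $\pi(v_1),\dots,\pi(v_{j-1})$ and $f^{-1}(u+1),\dots,f^{-1}(j-1)$ are known. Consider the indices $i\le\min\{j-1,p-u\}$ that are not among these preimages. They all have $f(i)\ge j$, and $f^{-1}(j)$ is one of them. For each of them we know

$$\pi(v_i)+\mu(\alpha_i)=\pi(v_{f(i)}).$$

Hence $f^{-1}(j)$ is the unique index minimizing this quantity, and the minimum is $\pi(v_j)$. By induction we obtain $f$ and all $\pi(v_i)$.

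Symmetrically, $\pi(w_j)=\mu(\gamma)-\mu(\omega_j)$ for $j>p-u$. For $i=p-u,\dots,1$ in turn, $g(i)$ is the unique unused index $j>\max\{i,u\}$ maximizing $\pi(w_j)-\mu(\beta_j)$, and the maximum is $\pi(w_i)$. Finally, sorting the nodes by potential gives the shuffle. □

Most assignments support $\bar x$ in no configuration at all. A *numbering* is a bijection from the arc names to $\{1,\dots,n\}$. Through it, a weight induces an assignment $\mu$. Let $Q$ be the number of integers $q$ with $u\le qb\le p-u$, so that $Q\ge(p-2u)/b-1$.

**Lemma 4.6.** *Fix a weight and choose a numbering uniformly at random. The induced assignment supports $\bar x$ in some configuration with probability at most*

$$\delta=(u!)^{-2}\binom{4b}{2b}^{-Q}.$$

*Proof.* Suppose that $\mu$ supports $\bar x$ in some configuration. As $\pi$ increases strictly along the shuffle,

$$\mu(\sigma_1)<\dots<\mu(\sigma_u),\qquad \mu(\omega_{p-u+1})>\dots>\mu(\omega_p). \tag{4.2}$$

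For $u\le qb\le p-u$ define

$$H_q=\{\alpha_i\mid v_i\text{ is in block }q-1\}\cup\{\beta_j\mid w_j\text{ is in block }q+1\},$$

$$L_q=\{\zeta_i\mid 2b(q-1)\le i<2bq\}.$$

The range of $q$ ensures that each of these sets has $2b$ members. The arcs of $L_q$ are the $\zeta$ arcs whose heads lie in block $q$. Every arc of $H_q$ starts before block $q$ and ends after it. By (2.1), its weight is at least the sum of the weights in $L_q$. Thus

$$\min_{h\in H_q}\mu(h)>\max_{h\in L_q}\mu(h). \tag{4.3}$$

The $\sigma$ names, the $\omega$ names and the sets $H_q\cup L_q$ are pairwise disjoint groups that do not depend on the configuration. Condition on the set of numbers given to each group. The numberings within the groups are then uniform and independent. Each of the two events in (4.2) has probability at most $1/u!$, and each event (4.3) has probability at most $1/\binom{4b}{2b}$. □

*Proof of the lower bound in Theorem 4.1.* Let $\mathcal N$ be the number of configurations. Each of the $n!\,\mathcal N$ pairs of a configuration and a numbering gives a network on the arc set $\{1,\dots,n\}$ with an extreme maximal flow $\bar x$. By Lemmas 4.5 and 4.6, one weight supports $\bar x$ for at most $n!\,\delta$ of these pairs. With (4.1), we obtain

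$$W_{\rm ext}(n)\ge\frac{\mathcal N}\delta\ge k^{2(p-u)}\mathrm e^{-2k}\,(u!)^2\binom{2b}b^{p/b}\binom{4b}{2b}^{Q}.$$

Now $k=(1-o(1))u$, $u=o(n)$, $u!\ge(u/\mathrm e)^u$ and $\binom{2j}j\ge4^j/(2j+1)$. The right-hand side is therefore at least

$$u^{2p}\,4^p\,16^p\,\mathrm e^{-o(n)}=(8u)^{(n-u-1)/2}\,\mathrm e^{-o(n)}.$$

Lemma 2.2 completes the proof. □

**Corollary 4.7.** *Consider sets of weights that support at least one maximal flow of minimum cost for every network with $n$ arcs and every cost vector in $\{0,1\}^n$. The least size of such a set is $((8+o(1))n/(\mathrm e\ln n))^{n/2}$. The same holds if all real cost vectors are allowed.*

*Proof.* The upper bound follows from Theorem 4.1, since the minimum is attained at an extreme maximal flow.

For the lower bound, use the networks above with cost $1$ on the $\zeta$ arcs and $0$ elsewhere. Every directed cycle of $D$ contains a $\kappa$ arc, so no arc can carry more than $2u+1<n$ units. Thus only $\kappa$ arcs can be saturated. Each $\kappa_i$ with $i\ge1$ forms a directed cycle with $\zeta$ arcs, and $\kappa_0$ forms one with $\gamma$. Hence every maximal flow saturates all $\kappa$ arcs.

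A maximal flow of cost zero therefore agrees with $\bar x$ outside the tree $T$, and so equals $\bar x$. Thus $\bar x$ is the unique optimum, and the count in the preceding proof applies. □

## 5. Weights for a Minimum Maximal Flow

In contrast to a general 0–1 cost, the flow value takes only the values $0$ and $\pm1$ on cycle vectors. As a result, the corners of the cube $\Lambda_1$ are enough for Problem $P$.

**Theorem 5.1.** *(i) Every network with $n$ arcs has a weight $\lambda\in\{1,n\}^n$ such that all flows supported by $\lambda$ are optimal solutions of $P$.*

*(ii) For $n\ge5$,*

$$\binom{n-2}{\lfloor (n-2)/2\rfloor}\le W_{\rm opt}(n)\le2^n,$$

*and the lower bound already holds for acyclic networks.*

We first express the minimization of the flow value as the maximization of a sum of arc flows.

**Lemma 5.2.** *There is a set $H\subseteq E$ such that every maximal flow that maximizes $x(H)$ over $X$ is an optimal solution of $P$.*

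*Proof.* Let $x^*$ be optimal for $P$. Choose an inclusion-minimal set $F$ of arcs saturated by $x^*$ such that $E\setminus F$ is acyclic in $D$. Every flow saturating $F$ is maximal.

Let $R$ be the set of nodes of $N$ reachable from $s$ along arcs of $E\setminus F$. Let $\Delta^+$ and $\Delta^-$ be the sets of arcs leaving and entering $R$. Then $t\notin R$ and $\Delta^+\subseteq F$. Define

$$F'=F\setminus\Delta^-,\qquad H=(F'\setminus\Delta^+)\cup\Delta^-.$$

Since $dx=x(\Delta^+)-x(\Delta^-)$ whenever $Ax=0$, every such $x$ satisfies

$$x(H)=x(F')-dx. \tag{5.1}$$

We claim that every arc $(i,j)\in F\cap\Delta^-$ has $j=s$. By minimality of $F$, there is a directed path of $D$ from $j$ to $i$ in $E\setminus F$. Suppose that $j\ne s$. Then $j$ is different from the root and reachable from it in $E\setminus F$, so by acyclicity the path avoids the root. It is thus a path of $N$, which gives $i\in R$, a contradiction.

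Next we show that $x^*$ maximizes $x(H)$. Let $z$ be a cycle vector that is a feasible direction at $x^*$, so that $z\le0$ on $F$. If $dz\ge0$, then $z(H)\le0$ by (5.1). Otherwise $dz=-1$, and $z$ corresponds to a simple path of $N$ traversed from $t$ to $s$. Some $h\in F$ has $z_h=-1$, for otherwise a small step along $z$ would give a maximal flow of smaller value. The path traverses $h$ from head to tail and never departs from $s$, so the head of $h$ is not $s$. By the claim, $h\in F'$. Therefore $z(H)\le-1+1=0$. Lemma 2.1(iv) now shows that $x^*$ is a maximizer.

For any maximizer $y$, (5.1) gives

$$dy=y(F')-y(H)\le c(F')-x^*(H)=dx^*.$$

If $y$ is maximal, it is thus optimal for $P$. □

*Proof of Theorem 5.1.* (i) Take $H$ from Lemma 5.2, and put $\lambda_h=n$ on $H$ and $\lambda_h=1$ elsewhere. A flow $y$ supported by $\lambda$ is maximal. If it did not maximize $x(H)$, Lemma 2.1(iv) would give a cycle vector $z$, feasible at $y$, with $z(H)\ge1$. Then $\lambda z\ge n-(n-1)>0$, which is impossible. So $y$ is optimal by Lemma 5.2.

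(ii) The upper bound follows from (i). For the lower bound, put $k=\lfloor(n-2)/2\rfloor$. For each $k$-element set $H\subseteq\{3,\dots,n\}$, build the following acyclic network. Arc $1$ is $(s,v)$ and arc $2$ is $(w,t)$. The arcs of $H$ go from $v$ to $w$. The set $L$ of remaining arcs has at least two members; one is $(v,t)$, and the others form a path from $s$ to $w$ through new nodes. The arcs of $H$ have capacity $1$ and all others have capacity $k$.

A maximal flow saturates an arc of the path $s,v,t$, and hence it saturates arc $1$. Similarly it saturates arc $2$. Its value is therefore $2k-x(H)$. The unique optimal solution saturates $\{1,2\}\cup H$ and vanishes on $L$.

From this solution, one may remove a unit from any $h\in H$ and add a unit to every arc of $L$. A supporting weight must therefore satisfy $\lambda_h\ge\sum_{l\in L}\lambda_l$ for every $h\in H$. So $H$ is the uniquely determined set of the $k$ heaviest arcs among $3,\dots,n$, and different sets $H$ require different weights. □

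*Remark* 5.3. The bounds used in the rectangular procedure of [7] need not reduce the search below $n^n$ points. For a rectangle with integral corners $\lambda\le\lambda'$ in $\Lambda_1$, the relaxation in [7, Lemma 3.8] minimizes $dx$ over the flows satisfying $\lambda'x\ge\max_{y\in X}\lambda y$. Take $n$ parallel arcs from $s$ to $t$, each of capacity $n$, so that the optimal value of $P$ is $n^2$. Let $x$ be obtained from $c$ by removing one unit from arc $1$. If $\lambda\ne\lambda'$, then

$$\lambda'x=n\sum_h\lambda'_h-\lambda'_1\ge n\sum_h\lambda_h=\max_{y\in X}\lambda y.$$

The bound is thus at most $n^2-1$. Even with an optimal incumbent, it discards no rectangle containing two integral points.

## 6. Conclusions

The set of $n^n$ weights in [7] can be reduced by a factor $((\mathrm e+o(1))\ln n)^n$, and no further, if it must support all maximal flows of all networks with $n$ arcs. Roughly the square root of the reduced number is necessary and sufficient for minimizing arbitrary linear costs over $X_M$. For the flow value itself, the growth rate falls to $2^n$.

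The superexponential rates are the price of choosing the weights before seeing the network. The weight in Lemma 3.2 depends only on $D$ and $U$, so $2^n$ weights tailored to a given network support all its maximal flows. The factor of order $\sqrt n$ between the two bounds on $W_{\rm opt}(n)$ remains open.
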